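\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\hit}{\mathrm{hit}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\PEX}{\texttt{PEX}}
\newcommand{\Bound}{\texttt{Bound}}
\newcommand{\Explore}{\texttt{Explore}}
\newcommand{\Design}{\texttt{Design}}
\newcommand{\Plan}{\texttt{Plan}}
\newcommand{\nb}{\bar n}
\allowdisplaybreaks

\title{Private PAC Reinforcement Learning\\ with Optimal Dependence on the Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many users an agent needs to learn an $\alpha$-optimal policy under pure $\eps$-joint differential privacy (JDP), in an episodic Markov decision process with $S$ states, $A$ actions and horizon $H$. In the PAC bound of Vietri, Balle, Krishnamurthy and Wu, privacy costs $\tilde O(S^2AH^4/(\alpha\eps))$ episodes. We give a polynomial-time algorithm for which it costs $\tilde O(SH^3/(\alpha\eps))$. For small $\alpha$, the only other term is the non-private minimax rate $\tilde O(SAH^3/\alpha^2)$. We also prove that every JDP agent needs $\tilde\Omega(SH^2\min\{A,H\}/(\alpha\eps))$ episodes. For $A\ge H$ this determines the cost of privacy in all parameters, the horizon included, up to logarithmic factors.
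\end{abstract}

\section{Introduction}

An agent that learns from one person after another may reveal, through its later decisions, what earlier people told it. Differential privacy \cite{DMNS} limits such leakage. For reinforcement learning (RL), Vietri, Balle, Krishnamurthy and Wu \cite{VBKW} proposed its joint version \cite{KPRU}. Each episode belongs to one user, and whatever the remaining users see must be nearly independent of that user's states and rewards. Their algorithm \texttt{PUCB} is $\eps$-JDP and is $\alpha$-optimal in all but
\begin{equation}\label{eq:old}
\tilde O\left(\frac{SAH^4}{\alpha^2}+\frac{S^2AH^4}{\alpha\eps}\right)
\end{equation}
episodes. They left open what the second term should be.

This paper answers the question for problems with at least as many actions as steps. The horizon is the delicate parameter. In a bandit, a user's random action is hidden from the other users, and this removes the factor $A$ from the cost of privacy \cite{Luu}. In an episode, a user has $H$ opportunities to influence the agent. We show that the factor $A$ can still be removed, and that the price for removing it is exactly one factor of $H$.

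\paragraph{Overview of our results.}
Our algorithm, \PEX, is $\eps$-JDP and runs in polynomial time. For $\alpha\le 1/(S(A+H))$ its sample complexity is
\begin{equation}\label{eq:new}
\tilde O\left(\frac{SAH^3}{\alpha^2}+\frac{SH^3}{\alpha\eps}\right).
\end{equation}
Compared with \eqref{eq:old}, the first term is smaller by a factor $H$ and the second by a factor $SAH$. For larger $\alpha$ the privacy term is unchanged and the first term becomes $SAH^4/\min\{\alpha,\alpha^2\}$. Unlike \eqref{eq:old}, neither bound depends on the total number of episodes.

We also prove that every $\eps$-JDP agent has sample complexity
\begin{equation}\label{eq:lb}
\tilde\Omega\left(\frac{SH^2\min\{A,H\}}{\alpha\eps}\right).
\end{equation}
For $A\ge H$ this matches our privacy term. The first term of \eqref{eq:new} is necessary even without privacy \cite{DMKV}. The same argument gives a regret lower bound of $\tilde\Omega(SH^2\min\{A,H\}/\eps)$, so the factor $H^3/\eps$ in known regret bounds is unavoidable when $A\ge H$, unless it is traded for a factor of $A$.

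\subsection{Related Work}

The regret analysis of \cite{VBKW} was refined by Chowdhury and Zhou \cite{CZ} and by Qiao and Wang \cite{QW}. The latter obtain regret $\tilde O(\sqrt{SAH^3T}+S^2AH^3/\eps)$ in $T$ episodes. Online-to-batch conversion turns this into a policy with expected gap $\alpha$ after $\tilde O(SAH^3/\alpha^2+S^2AH^3/(\alpha\eps))$ episodes. Our privacy term is smaller by a factor $SA$. Function approximation \cite{HZ} and local privacy \cite{Ric} have also been studied.

The closest work is that of Luu \cite{Luu}, from whom we take the idea that hidden actions amplify joint privacy. Luu determines the price of JDP in bandits. For MDPs, Luu obtains a privacy term $\tilde O(S^4H^5/(\alpha\eps))$, the first with only logarithmic dependence on $A$. This refutes the lower bound $\tilde\Omega(SAH/(\alpha\eps))$ stated in \cite{VBKW}. Our privacy term is smaller than Luu's by a factor $S^3H^2$, and our proof of \eqref{eq:lb} does not use the refuted reduction.

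Our algorithm builds on several known ideas.
\begin{itemize}
\item It rewards visits to unknown states \cite{BT}, runs an experts algorithm at each state \cite{EKM}, and rolls in with earlier policies \cite{AHKS}.
\item It uses a log-barrier design \cite{LYCF} and confidence bounds obtained by betting \cite{WR}.
\item It controls adaptivity by a description-length argument, as in \cite{DFH} and in the profiles of \cite{ZCLD}.
\end{itemize}
The last step matters because private prediction from experts is much harder against adaptive adversaries than against oblivious ones \cite{AFKT}. Against oblivious ones, an additive polylogarithmic privacy cost in expected regret was recently obtained in \cite{Few}. We need a high-probability, small-variance guarantee with a finer stability property, and we prove one in Appendix~\ref{app:learner}. That construction draws on binary-tree counters \cite{CSS,DNPR}, prediction without loss \cite{KP}, and random pools of experts \cite{PR}.

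\section{Preliminaries}

\subsection{Markov Decision Processes}

We use the model of \cite{VBKW}. There are $S$ states, a set $\cA$ of $A\ge2$ actions, and $H$ steps per episode. The initial distribution is unknown. So are the transition kernel $P$ and the reward distributions on $[0,1]$, both of which may depend on the step. We write $\rho^\pi$ for the expected total reward of a policy $\pi$ and $\rho^*$ for its maximum. A policy is \emph{$\alpha$-optimal} if $\rho^*-\rho^\pi\le\alpha$.

\begin{definition}
An agent that follows policies $\pi_1,\dots,\pi_T$ is \emph{$(\alpha,\beta)$-PAC with sample complexity $n$} if, on every MDP, with probability at least $1-\beta$ all but $n$ of these policies are $\alpha$-optimal. Its \emph{regret} is $\sum_{t\le T}(\rho^*-\rho^{\pi_t})$.
\end{definition}

A \emph{node} is a pair (state, step). We add a root node $x_0$ at step $0$. Its $A$ fictitious actions give no reward and lead to the initial distribution. The set $\cX$ of nodes has size $D=SH+1$, and an episode visits $H+1\le 2H$ of them. Nodes at step $H$ lead to a terminal symbol, at which all value functions are zero.

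Let $P\phi(x,a)=\sum_{x'}P(x'|x,a)\phi(x')$, and let $d^\pi(x)$ be the probability that $\pi$ visits $x$. For $U\subseteq\cX$, let $\hit(U)$ be the largest probability with which any policy visits $U$.

Throughout, $\eps\in(0,1]$, $\alpha\in(0,H]$, $\beta\in(0,1)$, and
\[
\xi=\alpha/H,\qquad L=\left\lceil C_0\ln\frac{SAH}{\xi\beta\eps}\right\rceil .
\]
A quantity is \emph{polynomial} if it is bounded by a fixed polynomial in $S,A,H,1/\xi,1/\beta,1/\eps$ and $L$. We choose the constant $C_0$ last, so that every polynomial quantity in the paper is at most $e^{L/100}$. An event is \emph{negligible} if its probability is at most a polynomial times $e^{-L/50}$. The negligible events below then have total probability at most $\beta$.

\subsection{Privacy in RL}

As in \cite{VBKW}, a user is a tree that specifies an initial state, and a reward and next state for every sequence of actions. User $t$ interacts with the agent in episode $t$, and the agent releases a policy at the end. Let $\mathcal M_{-t}$ consist of that policy and the actions sent to all users other than $t$.

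\begin{definition}
An agent is \emph{$\eps$-JDP} if $\Pr[\mathcal M_{-t}(\mathbf u)\in E]\le e^\eps\Pr[\mathcal M_{-t}(\mathbf u')\in E]$ for every $t$, every event $E$, and all user sequences $\mathbf u,\mathbf u'$ that differ only in user $t$.
\end{definition}

Privacy must hold for arbitrary trees. Utility is measured on users drawn independently from an MDP.

\subsection{Alarm and Learner Mechanisms}

An \emph{alarm} is a smooth variant of the sparse vector technique \cite{DR}. At step $t$ it receives a score $s_t(i)$ for each label $i$ in a finite set. Let $W_t=1+\sum_{u\le t}\sum_i e^{s_u(i)}$. If the alarm has been silent so far, it \emph{rings with label $i$} with probability $e^{s_t(i)}/W_t$, and then halts. Its outcome is published. All our alarms have polynomially many steps and labels.

\begin{lemma}\label{lem:alarm}
\textup{(a)} The following holds even for adaptive scores, except with probability at most a polynomial times $e^{-L}$. The alarm rings only with a label whose score exceeds $-L$, and it is silent at a step only if all scores at that step are below $L$.

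\textup{(b)} Fix a score sequence and an outcome. There are weights $\omega_t(i)\ge0$, with sum at most $5$, such that adding any $\delta_t(i)\in[-1,1]$ to the scores changes the log-probability of the outcome by at most $\sum_{t,i}\omega_t(i)|\delta_t(i)|$.
\end{lemma}

\begin{proof}
(a) A label rings with conditional probability at most $e^{s_t(i)}$. The process $W_t\mathbf 1\{\text{silent through }t\}$ is a nonnegative martingale with mean one, so it reaches $e^L$ with probability at most $e^{-L}$.

(b) Silence through step $t$ has probability $1/W_t$. Ringing at $t$ with label $i$ has probability $e^{s_t(i)}/(W_{t-1}W_t)$. By Jensen's inequality and $e^\delta\le1+2|\delta|$, the perturbation changes $\ln W_t$ by at most $2\sum_{u\le t}\sum_i(e^{s_u(i)}/W_t)|\delta_u(i)|$.
\end{proof}

A \emph{learner} runs for polynomially many steps. At step $t$ it announces a distribution $p_t$ on $\cA$, receives a gain vector $g_t\in[0,1]^A$, and may then \emph{quit}. It maintains distributions $p^0_t,\dots,p^J_t=p_t$, where $J=100L^5$. All of them are functions of what it published before step $t$. Step $t$ is \emph{tame} if
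\begin{equation}\label{eq:tame}
\sum_{u\le t}\bigl(g_u(a)-\langle p^j_u,g_u\rangle\bigr)^2\le1\qquad\text{for all $a$ and $j$.}
\end{equation}
Appendix~\ref{app:learner} proves the following lemma, in which $e_a$ is the $a$-th unit vector.

\begin{lemma}\label{lem:learner}
There are a polynomial-time learner and numbers $\Lambda=O(L^6)$ and $\Gamma=O(L^{11})$, with $\Gamma\ge\Lambda\ge2L$, such that:
\begin{enumerate}
\item[(a)] Even for adaptive inputs, outside a negligible event, $\sum_{u\le t}(g_u(a)-\langle p_u,g_u\rangle)\le\Gamma$ for all $a$ and all $t$ up to and including the step at which it quits.
\item[(b)] On any fixed input sequence, it quits at a tame step with probability at most $e^{-L/2}$.
\item[(c)] Fix an input sequence with $g_t=0$, and a published output. There are $\lambda(a)\ge0$ with $\sum_a\lambda(a)\le\Lambda$ such that replacing $g_t$ by $ye_a$, for any $a$ and $y\in[0,1]$, changes the log-density of that output by at most $y\lambda(a)$.
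\end{enumerate}
\end{lemma}

\section{The \PEX{} Algorithm}

\PEX{} (Private Exploration with eXperts) shrinks a set of unexplored nodes until no policy is likely to visit it. It then computes a policy and commits to it. Every episode is used for one purpose only. Once that purpose is served, the episode is completed with a default action and its remaining data are discarded.

We say that we are in the \emph{fine regime} if $\alpha\le1/(S(A+H))$. In that case let $(\bar S,\nu)=(S,1/H)$, and otherwise let $(\bar S,\nu)=(1,1)$. With a large absolute constant $C_1$, set
\begin{gather*}
n=\left\lceil C_1L^3\left(\frac{\nu HDA}{\xi^2}+\frac{\bar SH^2DA}{\xi}+\frac{HD}{\xi\eps}\right)\right\rceil,\\
\gamma=\frac1{20H},\qquad \chi=\left(\frac{1+\gamma}{1-\gamma}\right)^2,\qquad
\bar\kappa=\frac{\gamma}{21\bar S},\qquad \kappa_0=\min\left\{\bar\kappa,\frac{\eps A}{40}\right\}.
\end{gather*}
Note that $\chi^{H+1}\le2$.

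\paragraph{Main loop.}
Let $U_0=\cX$ and $j_*=\lceil\log_2(8/\xi)\rceil$.
\begin{enumerate}
\item In phase $j=0,\dots,j_*-1$, compute $f=\Bound(U_j)$ and run $\Explore(U_j,f,2^{-j})$. This returns a set $U_{j+1}\subseteq U_j$ and a \emph{roll-in}, that is, a randomized policy with a stopping rule.
\item In the fine regime, compute a policy $\psi$ with \Design.
\item Compute $\hat\pi$ with \Plan. Follow $\hat\pi$ in all later episodes and release it.
\end{enumerate}
If the users run out earlier, or a step is undefined, the agent uses a default policy.

A \emph{probe set} is collected from $n$ new episodes. Each episode runs a uniformly random one of the roll-ins found so far. If the roll-in stops at a node $x$, the agent plays a uniform action $a$ and records $(x,a,r,x')$, where $r$ is the reward and $x'$ is the next node.

\paragraph{$\Bound(U)$.}
This procedure bounds from above the probability of reaching $U$ from each node. Put $f=1$ on $U$. Unless $U=\cX$, collect a probe set and treat the nodes $x\notin U$ from the last step to the first. At $x$, run an alarm over the steps $z=1,1-\frac1n,\dots,0$, in which label $a$ has score
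\[
2L+\kappa_0\sum_{\text{records at }(x,a)}\bigl(\sqrt\chi\,f(x')-z\bigr).
\]
If it rings at $z$, put $f(x)=\min\{1,z+1/n\}$. If it never rings, put $f(x)=1$.

\paragraph{$\Explore(U,f,v)$.}
Let
\[
\kappa=\min\left\{\frac{\eps A}{4\Lambda},\frac{2^{-15}}{\Gamma LH}\right\},\qquad
B=\frac{256\,\Gamma LHA}{\kappa},\qquad N=\left\lceil\frac{100BD}{v}\right\rceil .
\]
Each node alternates between being \emph{dormant} and being \emph{active}, and all nodes start dormant. A dormant period begins with a new one-label alarm and an account $b(x)=0$. An active period, called a \emph{life}, begins with a new learner. Round $t=1,\dots,N$ uses two episodes.
\begin{enumerate}
\item Define $\pi_t$ as follows. At an active node it draws an action from that node's learner. At the first dormant node $x$ it stops, with \emph{payoff} $f(x)$. If it never stops, the payoff is $0$.
\item (Scout.) Run $\pi_t$. If it stops at $x$, add the payoff to $b(x)$.
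\item (Probe.) Draw $s$ uniformly from $[N]$. If $s<t$, run $\pi_s$. If $\pi_s$ stops at a node $x$ that is now active, play a uniform action $a$, continue with $\pi_t$ to obtain a payoff $y$, and feed $\kappa ye_a$ to the learner at $x$. Every other learner is fed $0$.
\item Each node that was dormant in this round gives its alarm the score $\eps(b(x)-B)/10$. If the alarm rings, the node is active from the next round. The $F$-th life of a node ends when its learner quits, or \emph{expires} after $\lceil2N/F\rceil$ rounds.
\end{enumerate}
Return the set $U'$ of nodes of $U$ whose alarm never rang, and the roll-in that runs $\pi_s$ for a uniform $s\in[N]$.

\paragraph{\Design.}
Collect a probe set. Publish the number of records for each $(x,a)$ and each $(x,a,x')$, with independent Laplace noise of scale $4/\eps$. Call the results $\tilde n(x,a)$ and $\tilde m(x,a,x')$. With $E_\eps=5L(1/\gamma+1/\eps)$, define the sub-stochastic kernel
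\[
\underline P(x'|x,a)=\frac{(\tilde m(x,a,x')-E_\eps)_+}{\sqrt\chi\,(\tilde n(x,a)+E_\eps)} .
\]
Find an occupancy measure $q$ of $\underline P$ such that every occupancy measure $q'$ of $\underline P$ satisfies
\begin{equation}\label{eq:design}
\sum_{x,a}\frac{q'(x,a)}{q(x,a)}+A\sum_x\frac{q'(x)}{q(x)}\le4DA .
\end{equation}
Here $q(x)=\sum_aq(x,a)$, and the sums range over the nodes reachable under $\underline P$. Return the policy $\psi(a|x)=q(x,a)/q(x)$, taken to be uniform at the other nodes.

\paragraph{\Plan.}
Data set $1$ is a new probe set. In the fine regime there is also a data set $2$, which consists of $n$ full episodes of $\psi$, each giving a record at every node it visits. Let
\[
\kappa_1(x,a)=\min\left\{\kappa_0,\frac{\xi}{100\nu}\right\},\qquad
\kappa_2(x,a)=\min\left\{\bar\kappa,\frac{\xi}{100},\frac{\eps}{80H\psi(a|x)}\right\}.
\]
Treat all nodes from the last step to the first. At $x$, run an alarm over $z=1,1-\frac1n,\dots,0$, in which label $(a,k)$ has score
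\[
-3L+\sum_{\text{records at $(x,a)$ in set }k}\ln\Bigl(1+\kappa_k(x,a)\bigl(\min\{1,r/H+\hat V(x')\}-z\bigr)\Bigr).
\]
If it rings at $z$ with label $(a,k)$, put $\hat V(x)=z$ and $\hat\pi(x)=a$. If it never rings, put $\hat V(x)=0$ and use a default action.

\section{Privacy Analysis of \PEX}

\begin{theorem}\label{thm:jdp}
\PEX{} is $\eps$-JDP.
\end{theorem}

The proof combines the billboard argument of \cite{HHRRW} with an average over hidden actions, as in \cite{Luu}.

\begin{proof}
Let the transcript $o$ list everything published by alarms, learners and Laplace mechanisms. The agent's other coins select roll-ins and actions. They are drawn afresh in each episode, and we call them \emph{hidden}.

Fix $t$, the other users, and the hidden coins of their episodes. Their trajectories, their contributions to the mechanisms, and the final policy are then functions of $o$. It therefore suffices to compare densities of $o$.

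Fix $o$, and let $p(o)$ be its density when the contribution of user $t$ is replaced by zero. By the chain rule, $p(o)$ has one factor per mechanism. That factor is the density of the mechanism's output on the input sequence determined by $o$. Given the hidden coins of episode $t$, restoring the contribution multiplies $p(o)$ by some $e^Z$. We show that, for every tree of user $t$,
\begin{equation}\label{eq:ratio}
e^{-\eps/2}\le\E e^Z\le e^{\eps/2},
\end{equation}
where the expectation is over those coins. Applying \eqref{eq:ratio} to two trees proves the theorem. We use the fact that $|Z|\le Y\le1$ implies $e^{-\E Y}\le\E e^Z\le1+2\E Y$.

A scout changes the scores of one alarm by at most $\eps/10$, so $|Z|\le\eps/2$ by Lemma~\ref{lem:alarm}(b). A user in \Design{} changes two counts by one, so again $|Z|\le\eps/2$.

A probe in \Explore{} changes one input of the learner at one node $x$. Lemma~\ref{lem:learner}(c) gives $|Z|\le Y=\kappa\lambda_x(a)\le1$. Given $x$, the action $a$ is uniform, so $\E Y\le\kappa\Lambda/A\le\eps/4$.

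A probe in \Bound{} or \Plan{} changes the scores of one label of one alarm by at most $2\kappa_0$. Let $\omega_x(a)$ be the total weight of that label in Lemma~\ref{lem:alarm}(b). Then $|Z|\le Y=2\kappa_0\omega_x(a)\le1$ and $\E Y\le10\kappa_0/A\le\eps/4$.

For a user in data set $2$, similarly $|Z|\le\sum_{h=0}^HY_h$, where $Y_h=2\kappa_2(x_h,a_h)\omega_{x_h}(a_h)\le1$. Given the episode up to $x_h$, the action $a_h$ has law $\psi(\cdot|x_h)$. So the conditional mean of $Y_h$ is at most $\eps/(8H)$. Hence $e^{-\eps/4}\le\E e^Z\le(1+\eps/(4H))^{H+1}\le e^{\eps/2}$.

All later users have $Z=0$.
\end{proof}

\section{PAC Analysis of \PEX}

\begin{theorem}[PAC guarantee for \PEX]\label{thm:pac}
\PEX{} runs in polynomial time, and $\hat\pi$ is $\alpha$-optimal with probability at least $1-\beta$. The number of episodes before it commits to $\hat\pi$, and hence its sample complexity, is
\[
O\left(\left(\frac{SAH^4}{\min\{\alpha,\alpha^2\}}+\frac{SH^3}{\alpha\eps}\right)\polylog\left(S,A,H,\tfrac1\alpha,\tfrac1\beta,\tfrac1\eps\right)\right).
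\]
If $\alpha\le1/(S(A+H))$, it is
\[
O\left(\left(\frac{SAH^3}{\alpha^2}+\frac{SH^3}{\alpha\eps}\right)\polylog\left(S,A,H,\tfrac1\alpha,\tfrac1\beta,\tfrac1\eps\right)\right).
\]
\end{theorem}

Up to logarithms, the first bound never exceeds \eqref{eq:old}. We have not optimized the logarithmic factors, which are large.

\paragraph{Proof Sketch.}
The full proof is in Appendix~\ref{app:pac}. The main step shows that \Explore{} halves $\hit(U)$. The learners jointly compete with every policy. So if $U'$ were easy to reach, the scouts would collect a large total payoff. But a dormant period absorbs only about $B$ units of payoff. It therefore suffices to show that there are $O(D)$ dormant periods.

This is not immediate. A learner's decisions affect which later nodes become active, and therefore its own future gains. Such feedback can force it to quit many times. However, all feedback passes through the \emph{schedule} of lives, and each life is described by a few numbers. Once a schedule is fixed, every learner faces an oblivious adversary. A union bound over schedules then shows that fewer than $D$ learners quit in total.

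A life costs $B=\tilde O(H/\eps+AH^2)$, so exploration takes $\tilde O(BD/\xi)$ episodes. This is the source of the term $SH^3/(\alpha\eps)$. In \Plan, data set $2$ gives the optimal statistical rate, except on trajectories of total probability $1/H$. The probe set handles those.

\section{Lower Bounds}

In this section $S,A\ge2$, $H\ge40$, and $c>0$ is a small absolute constant.

\begin{theorem}[PAC lower bound]\label{thm:lower}
Let $\alpha\le H/500$, $\beta\le1/9$, and
\[
n=\left\lfloor\frac{cSH^2}{\alpha\eps}\min\left\{A,\frac{H}{\ln(SH^2/(\alpha\eps))}\right\}\right\rfloor .
\]
Every $\eps$-JDP agent that runs for at least $n$ episodes and is $(\alpha,\beta)$-PAC has sample complexity at least $n/9$. For every $\eps$-JDP agent that runs for at most $n$ episodes, there is an MDP on which its released policy is $\alpha$-optimal with probability at most $7/9$.
\end{theorem}

\begin{theorem}[Regret lower bound]\label{thm:regret}
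For every $\eps$-JDP agent and every $T$, there is an MDP on which its expected regret in $T$ episodes is at least
\[
c\min\left\{HT,\ \frac{SH^2}{\eps}\min\left\{A,\frac H{\ln(HT)}\right\}\right\}.
\]
\end{theorem}

Without privacy, releasing an $\alpha$-optimal policy with probability $1-\beta$ takes $\Omega(SAH^3\ln(1/\beta)/\alpha^2)$ episodes \cite[Theorem 7]{DMKV}. That theorem assumes $\alpha\le H/24$, $\beta\le1/16$, $S\ge6$, and $S=3+(A^d-1)/(A-1)$ for an integer $d\le H/3$; the last condition is relaxed in its appendix. Under these assumptions, for $A\ge H\ge40$ and $\alpha\le1/(2SA)$, the minimax number of episodes needed to release an $\alpha$-optimal policy under $\eps$-JDP is therefore
\[
\tilde\Theta\left(\frac{SAH^3}{\alpha^2}+\frac{SH^3}{\alpha\eps}\right).
\]

\subsection{A Class of Hard MDPs}

Let $\ell=\lfloor H/2\rfloor$ and $0<q\le1/(10\ell)$. The states are $S-1$ \emph{lanes} and an absorbing state $+$. An episode starts in a uniformly random lane. An instance $I$ specifies an action $I_{i,h}$ for each lane $i$ and each step $h\le\ell$. Playing $I_{i,h}$ in lane $i$ at step $h$ is a \emph{match}. A match causes a \emph{jump} to $+$ with probability $q$. In all other cases the state is unchanged. The reward is $1$ in state $+$ at steps $\ell+1,\dots,2\ell$, and $0$ elsewhere. Thus
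\[
\rho^*=\ell\bigl(1-(1-q)^\ell\bigr)\ge0.95\,q\ell^2 .
\]

\begin{lemma}\label{lem:hard}
Let $n\ge1$ and $k=\lceil6H/A+\log_2(2nH)\rceil$, and suppose $q\le(S-1)\ell/(60\eps kn)$. Let $I$ be uniformly random. For any $\eps$-JDP agent, the expected reward in each episode $t\le n$ is at most $0.7\,q\ell^2$. The same bound holds for a policy released after at most $n$ episodes.
\end{lemma}

The idea is as follows. A packing argument would charge $\eps$ for every user who can be made to jump, which is a fraction of about $q\ell$ of all users. But an agent rarely makes more than $k$ matches at steps whose action it has not yet learned. We therefore need to charge only a fraction $qk$ of the users.

\begin{proof}
Fix $t$. We treat a released policy as one more episode. Condition on the lanes of all users. Let $i$ be the lane of user $t$, and let $n_i$ be the number of earlier users in lane $i$. Fix the instance and the users in all other lanes.

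Let $X$ be the number of matches in episode $t$ when user $t$ is replaced by a user who never jumps. The real user behaves identically until the first jump. The real expected reward is therefore at most $q\ell\,\E X$. From now on user $t$ never jumps.

\emph{Histories.} Go through the earlier episodes in lane $i$, maintaining a set $K\subseteq[\ell]$ that starts empty. A match at step $h$ is \emph{fresh} if $h\notin K$. If an episode has more than $k$ fresh matches, we \emph{mark} it and add the steps of these matches to $K$. The \emph{history} $\mathcal H$ lists the marked episodes $t_1<\dots<t_j<t$, the disjoint sets $K_1,\dots,K_j$ they added, and the step at which each of them jumped, if any.

Give each earlier user in lane $i$ independent Bernoulli$(q)$ coins $c_1,\dots,c_\ell$ and $c'_1,c'_2,\dots$. A match at a step $h\in K$ causes a jump if $c_h=1$. The $m$-th fresh match causes a jump if $c'_m=1$. This generates the interaction with the correct law.

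\emph{Two user sequences.} Fix a possible history $\mathcal H$, and now write $K=\bigcup_rK_r$. Given $I$ and the coins, define a sequence $\mathbf u$ of trees. A marked user jumps as $\mathcal H$ prescribes, whatever the actions. An unmarked user $s<t$ in lane $i$ follows the rule above with the set $\bigcup_{t_r<s}K_r$, but ignores the coins $c'_m$ for $m>k$. If the real run has history $\mathcal H$, it coincides with the run on $\mathbf u$ with the same agent coins.

Let $E$ be the event that, for each $r$, the actions of episode $t_r$ agree with $I$ on $K_r$. Let $X'$ be the number of matches of episode $t$ outside $K$. Then
\[
\E\bigl[2^X\mathbf 1\{\text{the history is }\mathcal H\}\bigr]\le2^{|K|}\,\E_{\mathbf u}\bigl[\mathbf 1_E2^{X'}\bigr].
\]
Obtain $\mathbf u^0$ from $\mathbf u$ by setting every $c'_m$ to zero. The sequences differ in at most $Z$ users, where $Z$ counts the unmarked users with $c'_m=1$ for some $m\le k$. The variable $\mathbf 1_E2^{X'}$ depends only on the actions sent to the marked users and to user $t$, and none of these users changes. So for fixed $I$ and user coins we may apply JDP once for each changed user, at a total cost $e^{\eps Z}$.

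The variable $Z$ is independent of $(I,\mathbf u^0)$, and $\E e^{\eps Z}\le e^{2\eps kqn_i}$. In the run on $\mathbf u^0$, the actions of episode $t_r$ depend on $(I_{i,h})_h$ only through the steps in $K_1\cup\dots\cup K_{r-1}$. Those of episode $t$ depend on it only through $K$. Averaging over $I$ gives
\[
\E_{\mathbf u}\bigl[\mathbf 1_E2^{X'}\bigr]\le e^{2\eps kqn_i}A^{-|K|}(1+1/A)^{\ell-|K|}.
\]

\emph{Summing over histories.} We have $\sum_{\mathcal H}(2/A)^{|K|}\le\sum_{j\ge0}\zeta^j$, where
\[
\zeta=nH\sum_{m>k}\binom\ell m\left(\frac2A\right)^m\le nH\sum_{m>k}\left(\frac{2e\ell}{mA}\right)^m\le nH2^{-k}\le\frac12 .
\]
Hence $\E2^X\le2(3/2)^\ell e^{2\eps kqn_i}$. By Jensen's inequality, $\E X\le1+0.585\ell+3\eps kqn_i$. Finally average over the lanes. Since $\E n_i\le n/(S-1)$ and $\ell\ge20$, we get $\E X\le0.7\ell$.
\end{proof}

\subsection{Proofs of the Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
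We may assume $n\ge1$. Take $q=20\alpha/\ell^2$, which is at most $1/(10\ell)$. Since $k=O(H/A+\ln(SH^2/(\alpha\eps)))$, Lemma~\ref{lem:hard} applies when $c$ is small. An $\alpha$-optimal policy has value at least $18\alpha$, and the lemma bounds the expected value by $14\alpha$. By Markov's inequality, each policy covered by the lemma is $\alpha$-optimal with probability at most $7/9$. This proves the second claim.

It also shows that, on some instance, the expected number of policies among the first $n$ that are not $\alpha$-optimal is at least $2n/9$. This expectation is at most the sample complexity plus $\beta n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
Apply Lemma~\ref{lem:hard} with $n=T$ and the largest permitted $q$. The expected regret is at least $q\ell^2T/4$.
\end{proof}

\section{Conclusion}

For $A\ge H$, the cost of pure joint privacy in PAC reinforcement learning is $\tilde\Theta(SH^3/(\alpha\eps))$. Two gaps remain. For $A<H$, our upper and lower bounds on this cost differ by a factor $H/A$. For $\alpha>1/(S(A+H))$, our non-private term is not optimal in $H$. It would also be interesting to know whether approximate privacy allows a smaller power of $H$, since our lower bound uses group privacy for large groups.

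\appendix

\section{Private Learners}\label{app:learner}

We prove Lemma~\ref{lem:learner}. Let the number of steps be at most $2^m$, where $2^m$ is polynomial, so that $m+1\le L$. In this appendix, \emph{with high probability} means except with probability at most a polynomial times $e^{-L}$. We assume throughout that all alarms behave as in Lemma~\ref{lem:alarm}(a).

\subsection{The Combiner}

A \emph{combiner} announces $q_t\in[0,1]$, receives a scalar $g_t\in[-1,1]$, and gains $q_tg_t$. Put
\[
R=100L^3,\qquad c=\frac1{10L^2},\qquad K=10L^3,\qquad \theta=\frac{R(K+4)}2 .
\]
It works in \emph{runs}. Each run has a weight $w=(1-c)^k$ with $k\in\{0,\dots,K\}$, and the first run has $k=K$.

Within a run, number the steps from $1$, and write $g(I)=\sum_{u\in I}g_u$. Whenever a dyadic interval $I$ is completed, publish $Y_I=g(I)+\zeta_I$, where $\zeta_I$ is fresh Laplace noise of scale $1$. For $0\le l<m$, consider the dyadic interval of length $2^l$ that contains $u$. If it is a right child, let $I_l(u)$ be its left sibling. Otherwise let $I_l(u)=\emptyset$, with $Y_\emptyset=0$. At step $u$, announce
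\[
q_u=w\cdot\mathrm{clip}_{[0,1]}\left(\frac12+\frac{z_u}{6RL^2}\right),\qquad
z_u=\sum_{l=0}^{m-1}2(m-l)Y_{I_l(u)} .
\]
Let $G$ be the sum of the inputs of the run so far. After each step, the run's alarm receives the score $G-R+L+1$ for the label \emph{up} and the score $-G-R-L$ for the label \emph{down}. The run ends when the alarm rings. After an up-run, $k$ becomes $\max\{k-1,0\}$. After a down-run, it becomes $\min\{k+1,K\}$.

\begin{lemma}\label{lem:combiner}
For a fixed input sequence with $\sum_ug_u^2\le1$, with high probability,
\[
\sum_{u\le t}q_ug_u\ge\frac12\sum_{u\le s}g_u-\theta\qquad\text{for all }0\le s\le t.
\]
\end{lemma}

\begin{proof}
\emph{One run.} Condition on the start of a run. Fix a later time, and set the inputs after it to zero. Let $Q_l$ be the sum of $g(I)^2$ over the dyadic intervals of length $2^l$, and let $Q=\sum_{l=0}^mQ_l\ge G^2$. Expanding squares gives $Q_{l+1}-Q_l=2\sum_ug_u\,g(I_l(u))$. Multiplying by $m-l$ and summing over $l$, we obtain
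\[
\sum_uz_ug_u=Q-(m+1)Q_0+\sum_Ib_I\zeta_I .
\]
Here $I$ ranges over left children, and $b_I=2(m-l)g(I')$ if $I$ has length $2^l$ and sibling $I'$. Thus $\|b\|_2\le2L\sqrt Q$.

Since $\E e^{\lambda\zeta_I}=1/(1-\lambda^2)$, we have $\E\exp(-\sum_Ib_I\zeta_I/(2\|b\|_2))\le4/3$ when $b\ne0$. So with high probability the noise term is at least $-4L^2\sqrt Q\ge-Q/2-8L^4$. By a union bound, at all times in all runs,
\[
\sum_uz_ug_u\ge G^2/2-9L^4 .
\]
By Lemma~\ref{lem:alarm}(a), we always have $G\in[-R-3L,R]$. An up-run ends with $G\ge R-3L$, and a down-run ends with $G\le-R$. With high probability all $|\zeta_I|\le L$. Then $|Y_I|\le3R$ and $|z_u|\le3RL^2$, so clipping never occurs. The gain of a run is therefore at least
\[
w\left(\frac G2+\frac{G^2/2-9L^4}{6RL^2}\right).
\]
In a completed run $|G|\ge0.97R$, so the second fraction is at least $7.5L$. Hence an up-run gains at least $wR/2$, and a down-run gains at least $-w(1-c)R/2$. An unfinished run gains at least $-R$.

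\emph{All runs.} Let $\Phi=wR(1-c)/(2c)$. A run that changes $k$ gains at least the resulting change in $\Phi$, and $\Phi$ never falls below its initial value. Down-runs with $k=K$ have $w\le e^{-L}$, so together they lose at most $R/2$. Let $M$ be the number of up-runs with $k=0$ completed by time $t$. The total gain at time $t$ is then at least $R(M-3)/2$.

At any time $s\le t$, the completed up-runs outnumber the completed down-runs by at most $K+M$. So $\sum_{u\le s}g_u\le R(K+M+1)$. The two bounds give the claim.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:learner}}

\paragraph{Construction.}
Let $p^0_t$ be uniform. Put $\theta'=\theta+3L+1$ and
\[
X^j_t(a)=\sum_{u\le t}\bigl(g_u(a)-\langle p^j_u,g_u\rangle\bigr)-j\theta' .
\]
For each $j<J$, publish a random set $C_j\subseteq\cA$ at the start. To form it, draw $i$ uniformly from $[L]$ and include each action independently with probability $2^{-i}$. Run an alarm with labels $a\in C_j$ and scores $X^j_t(a)-L$. Until it rings, $p^{j+1}_t=p^j_t$. After it rings with label $b$, start a combiner on the subsequent inputs $g_t(b)-\langle p^j_t,g_t\rangle$, and let
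\[
p^{j+1}_t=(1-q_t)p^j_t+q_te_b .
\]
A last alarm has labels $a\in\cA$ and scores $X^J_t(a)-L$. The learner quits when it rings.

\paragraph{Part (a).}
While the last alarm is silent, $X^J_t(a)<2L$. One more step adds at most $1$. So we may take $\Gamma=J\theta'+2L+1$.

\paragraph{Part (b).}
Fix the inputs, and let all levels run to the end regardless of the last alarm. Let $T_j$ be the last time at which \eqref{eq:tame} holds for levels $0,\dots,j$. Then $T_{j+1}\le T_j$.

Condition on the coins that determine levels $0,\dots,j$. This fixes $X^j$ and $T_j$. Suppose the alarm on $C_j$ rings with label $b$ by time $T_j$. Up to the ring, $X^j_s(b)\le2L+1$. After it, Lemma~\ref{lem:combiner} applies until time $T_j$. The combiner's gain by time $t$ is therefore at least $\frac12\max_{s\le t}X^j_s(b)_+-L-1-\theta$. Consequently,
\begin{equation}\label{eq:level}
X^{j+1}_t(a)\le X^j_t(a)-2L-\tfrac12\max_{s\le t}X^j_s(b)_+\qquad\text{for all $a$ and all }t\le T_j .
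\end{equation}
If the alarm does not ring by time $T_j$, then \eqref{eq:level} holds without its last term.

Let $y_0=0$ and $y_k=2L(3/2)^{k-1}$ for $k\ge1$. The \emph{rank} of $a$ at level $j$ is the number of $k\ge0$ with $\max_{t\le T_j}X^j_t(a)>y_k$. Ranks are at most $L$. By \eqref{eq:level} they never increase with $j$, and rank $1$ always drops to $0$.

Let $\Psi_j$ be the sum of the ranks. Suppose $M\ge1$ actions have positive rank, so that $\Psi_j\le ML$. Some positive rank is shared by at least $M/L$ actions. If this rank is $1$, the sum drops by at least $M/L$, and we call the level \emph{lucky}.

Otherwise the rank is $k+1$ with $k\ge1$. Order the actions of this rank by the first time $t_a$ at which $X^j_t(a)>y_k$. Call the level lucky if $C_j$ contains exactly one action $b$ of positive rank, and $b$ is in the first half of this order (rounded up). Considering the value of $i$ with $2^{-i}\in(\frac1{4M},\frac1{2M}]$, we see that this has probability at least
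\[
\frac1L\cdot\frac M{2L}\cdot\frac1{8M}=\frac1{16L^2}.
\]
In this case the alarm rings with label $b$ by time $T_j$. Take any $a$ of the same rank with $t_a\ge t_b$. For $t<t_a$ we have $X^{j+1}_t(a)\le y_k$. For $t_a\le t\le T_j$, \eqref{eq:level} gives $X^{j+1}_t(a)\le\frac32y_k-\frac12y_k=y_k$. So at least $M/(2L)$ ranks drop.

Thus every lucky level has $\Psi_{j+1}\le(1-1/(2L^2))\Psi_j$. We also count levels with $\Psi_j=0$ as lucky. Each level is lucky with conditional probability at least $1/(16L^2)$. By a Chernoff bound, with high probability at least $2L^3$ of the $J=100L^5$ levels are lucky. Then $\Psi_J\le ALe^{-L}<1$. So $X^J_t(a)\le0$ at every tame step, and the last alarm does not ring there. The total failure probability is at most $e^{-L/2}$.

\paragraph{Part (c).}
The published output fixes every $p^j_t$ and the boundaries of all runs. Replace $g_t=0$ by $ye_a$. In the alarm that watches $X^j$, each score of label $a'$ changes by at most $y\min\{1,\mathbf 1\{a'=a\}+p^j_t(a)\}$. By Lemma~\ref{lem:alarm}(b), this alarm contributes to $\lambda(a)$ an amount whose sum over $a$ is at most $10$.

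The input of each combiner changes by at most $y\min\{1,\mathbf 1\{b=a\}+p^j_t(a)\}$. It enters one alarm, which contributes at most $10$ to the sum, and at most $L$ Laplace variables, which contribute at most $2$ each. So we may take $\Lambda=J(2L+20)+10$. \qed

\section{PAC Analysis of Algorithm \PEX}\label{app:pac}

Every statement in this appendix holds outside a negligible event. We prove by induction on $j$ that
\begin{equation}\label{eq:inv}
\begin{gathered}
\hit(U_i)\le2^{-i}\quad\text{for } i\le j,\\
\Pr[\text{roll-in $i$ stops at }x]\ge\frac{2^{-i}}{500D}\quad\text{for } i<j,\ x\in U_i\setminus U_{i+1}.
\end{gathered}
\end{equation}
The case $j=0$ is trivial. Lemmas~\ref{lem:bound} and~\ref{lem:explore} give the inductive step.

\subsection{Error Bounds}

Let $Z_t$ be an adapted sequence, and let $\E_t$ denote expectation given the past. Ville's inequality gives the following bounds, simultaneously for all partial sums:
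\begin{align}
\tfrac12\sum\E_tZ_t-bL\le\sum Z_t&\le2\sum\E_tZ_t+bL&&\text{if }Z_t\in[0,b],\label{eq:m1}\\
\sum\E_tZ_t&\le\sum Z_t+\sum\E_tZ_t^2+L&&\text{if }|Z_t|\le1.\label{eq:m2}
\end{align}
For \eqref{eq:m1}, use $e^{-z}\le1-z/2$ and $e^z\le1+2z$ on $[0,1]$. For \eqref{eq:m2}, use $e^{-z}\le1-z+z^2$ on $[-1,1]$.

For a data set, let $\nb(x,a)$ be the expected number of records at $(x,a)$, given everything that precedes its collection. In a probe set this does not depend on $a$, and we write $\nb(x)$. Suppose \eqref{eq:inv} holds and the probe set is collected after $j\le L$ phases. Then $\nb(x)\ge n2^{-i}/(500LDA)$ on $U_i\setminus U_{i+1}$. Also $\sum_{x\in U_i}d^\pi(x)\le2H2^{-i}$. Hence, for every $\pi$,
\begin{equation}\label{eq:cover}
\sum_{x\notin U_j}\frac{d^\pi(x)}{\nb(x)}\le\frac{1000L^2HDA}{n}.
\end{equation}

\begin{lemma}\label{lem:conc}
Fix a data set and a pair $(x,a)$. Let $\phi$ be a $[0,1]$-valued function on the successors of $x$, determined by the records and alarms at later steps. Then
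\[
\Bigl|\sum_{\text{records at }(x,a)}\phi(x')-\nb P\phi\Bigr|\le\gamma\nb P\phi+\frac{L}{3\bar\kappa}.
\]
\end{lemma}

\begin{proof}
Note that $L/(3\bar\kappa)=7\bar SL/\gamma$. By Bernstein's inequality, a sum $Y$ of independent $[0,1]$-valued variables satisfies $|Y-\E Y|\le\gamma'\E Y+L/\gamma'$ for any fixed $\gamma'\le1/2$.

In the fine regime, apply this with $\gamma'=\gamma$ to the number of records with each successor, and sum over the at most $S$ successors. This covers all $\phi$ at once.

Otherwise the data set is a probe set, in which each episode gives at most one record. Condition on the node and action of every record, and on the records and alarm coins at later steps. Then $\phi$ is fixed, and the successors recorded at $(x,a)$ are independent with law $P(\cdot|x,a)$. Apply the bound with $\gamma'=\gamma/3$ to the sum, and once more to the number of records.
\end{proof}

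\subsection{The Bounding Function}

\begin{lemma}\label{lem:bound}
Assume \eqref{eq:inv} for some $j<j_*$. Then $f=\Bound(U_j)$ satisfies $Pf(x,a)\le f(x)$ for all $(x,a)$, and $f(x_0)\le4\cdot2^{-j}$.
\end{lemma}

\begin{proof}
The first claim is trivial on $U_j$. At $x\notin U_j$, apply Lemma~\ref{lem:conc} to $f$ and to the constant $1$. The score of $a$ at step $z$ lies between
\[
L+\kappa_0\nb(1+\gamma)(Pf-z)\qquad\text{and}\qquad3L+\kappa_0\nb(1-\gamma)(\chi Pf-z).
\]
So the alarm rings no later than the first grid point $z\le\max_aPf(x,a)$. This gives the first claim. A ring requires a score above $-L$, so
\[
f(x)\le\chi\max_aPf(x,a)+\frac{5L}{\kappa_0\nb(x)}+\frac1n .
\]
Unroll this along the policy that is greedy for $f$, until it visits $U_j$. By \eqref{eq:cover},
\[
f(x_0)\le2\left(2^{-j}+\frac{5000L^3HDA}{\kappa_0n}+\frac{2H}n\right).
\]
We have $2^{-j}\ge\xi/8$ and $1/\kappa_0\le420\bar SH+40/(\eps A)$. The right side is therefore at most $4\cdot2^{-j}$ for large $C_1$.
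\end{proof}

\subsection{Exploration}

\begin{lemma}\label{lem:explore}
Let $f:\cX\to[0,1]$ satisfy $f=1$ on $U$, $Pf\le f$ and $f(x_0)\le4v$, where $\xi/8\le v\le1$. Then $\Explore(U,f,v)$ returns a set $U'$ with $\hit(U')\le v/2$. Its roll-in stops at each $x\in U\setminus U'$ with probability at least $v/(500D)$.
\end{lemma}

\begin{proof}
Let $V_t(x)$ be the expected payoff of $\pi_t$ started at $x$. Backward induction gives $0\le V_t\le f$. Let $\eta_t(x)$ be the probability that $\pi_t$ stops at $x$. The probe of round $t$ stops its roll-in at $x$ with probability
\[
\mu_t(x)=\frac1N\sum_{s<t}\eta_s(x).
\]
Since $\eta_s(x)=0$ while $x$ is active, $\mu_t(x)$ is constant during each life of $x$. We call this constant the \emph{rate} of the life.

\emph{Step 1: rates.} We have $B\ge1000L/\eps$. By Lemma~\ref{lem:alarm}(a), no account exceeds $5B/4$, and an account holds at least $3B/4$ when its alarm rings. The scout's payoff at $x$ in round $s$ has conditional mean $f(x)\eta_s(x)$. By \eqref{eq:m1}, the rate $\mu$ after the $F$-th ring at $x$ satisfies
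\begin{equation}\label{eq:rate}
FB/4\le N\mu f(x)\le4FB .
\end{equation}
For $x\in U\setminus U'$ this gives $\mu_{N+1}(x)\ge B/(4N)\ge v/(500D)$, which is the second claim.

\emph{Step 2: one life.} Consider the $F$-th life of $x$, with rate $\mu$ and inputs $g_t$. Given that the probe plays $a$ at $x$, its payoff has mean $PV_t(x,a)$ and second moment at most $f(x)$. Hence, for any action $a$ and any predictable distribution $p$,
\[
\E_tg_t(a)=\frac{\kappa\mu}APV_t(x,a),\qquad
\E_t\langle e_a-p,g_t\rangle^2\le\frac{\kappa^2\mu f(x)}A\|e_a-p\|_2^2\le\frac{2\kappa^2\mu f(x)}A .
\]
The life lasts at most $3N/F$ rounds. By \eqref{eq:rate}, these second moments sum to at most $24\kappa^2B/A\le1/4$. By \eqref{eq:m1} with $b=\kappa^2$, every step of every life is tame.

By Lemma~\ref{lem:learner}(a) and \eqref{eq:m2}, we have $\frac{\kappa\mu}A\sum_t(PV_t(x,a)-V_t(x))\le2\Gamma$ for every $a$, where the sum is over the life. Together with \eqref{eq:rate}, this gives
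\begin{equation}\label{eq:life}
\frac1N\sum_{t\in\text{life}}\bigl(PV_t(x,a)-V_t(x)\bigr)\le\frac{8\Gamma Af(x)}{\kappa FB}=\frac{f(x)}{32LHF}.
\end{equation}

\emph{Step 3: few learners quit.} Suppose that $x$ has begun $F_x$ lives. Each expired life lasted at least $2N/F_x$ rounds, so at most $F_x/2$ of them expired. Every other life, except possibly the last, ended by quitting. At every time, therefore,
\begin{equation}\label{eq:lives}
\text{number of lives}\le2D+2\cdot(\text{number of quits}).
\end{equation}
Stop the process in the first round in which the number of quits reaches $D$, if there is such a round. At that point there have been fewer than $2D$ quits, and so at most $6D$ lives. The \emph{schedule} lists, for each of these lives, its node, its first and last rounds so far, whether it quit, and its rate rounded down to a multiple of $e^{-L/50}$. Each entry, including an empty one, has at most $e^{L/30}$ possible values. So there are at most $e^{DL/5}$ schedules.

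We generate the probes from independent \emph{seeds}, one per round. Lay out consecutive intervals in $[0,1]$, one per active node in a fixed order, whose lengths are the rounded rates. After them, lay out intervals whose lengths are the rounding errors. A uniform point of $[0,1]$ selects the probed node, if any. The rest of the seed supplies the uniform action and the randomness of the continuation. This gives the learners' inputs their correct law. Each learner has its own independent coins, indexed by its node and life number. A seed selects one of the error intervals with total probability at most $NDe^{-L/50}$, which is negligible.

Now fix a schedule. Define an auxiliary process from the same seeds and learner coins, in which the active nodes and the rounded rates are dictated by the schedule. In this process, the inputs of a learner at step $h$ depend only on the seeds and on the coins of learners at steps after $h$. Reveal the seeds, and then the learners' coins from step $H$ back to step $0$. Each learner's input sequence is fixed before its coins are revealed. By Lemma~\ref{lem:learner}(b), the probability that all the learners scheduled to quit do so at tame steps is at most $e^{-DL/2}$.

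If the real process has this schedule and never selects an error interval, then the two processes feed the learners the same inputs. By Step 2, all real steps are tame. A union bound over schedules gives probability at most $e^{DL/5-DL/2}$, which is negligible. So there are fewer than $D$ quits. By \eqref{eq:lives} there are at most $4D$ lives, and hence at most $5D$ dormant periods.

\emph{Step 4: conclusion.} The scouts collect a total payoff of at most $5D\cdot5B/4$. By \eqref{eq:m1}, $\sum_tV_t(x_0)\le13DB\le Nv/4$.

Let $\pi$ be a deterministic policy that attains $\hit(U')$. For $x\notin U'$, let $d(x)$ be the probability that $\pi$ visits $x$ before $U'$. Nodes of $U'$ are always dormant, so $V_t=1$ on $U'$. Telescoping along $\pi$ gives
\[
\hit(U')-V_t(x_0)=\sum_{x\notin U'}d(x)\bigl(PV_t(x,\pi(x))-V_t(x)\bigr).
\]
If $x$ is dormant in round $t$, its term is at most zero, because $PV_t\le Pf\le f(x)=V_t(x)$. Average over $t$, and apply \eqref{eq:life} with $\sum_{F\le4D}1/F\le L$. This gives
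\[
\hit(U')\le\frac v4+\frac1{32H}\sum_xd(x)f(x).
\]
Since $f$ is a supermartingale under $\pi$, the last sum is at most $2Hf(x_0)\le8Hv$.
\end{proof}

\subsection{The Design}

From now on let $U=U_{j_*}$, so that $\hit(U)\le\xi/8$. Let $\pi^*$ be a deterministic optimal policy. For $x\notin U$, let $d^*(x)$ be the probability that $\pi^*$ visits $x$ before $U$. Let $V^*$ and $Q^*$ be the optimal value functions for the rewards $r/H$. Let $\sigma^2(x,a)$ be the variance of $r/H+V^*(x')$ at $(x,a)$. An omitted action means $\pi^*(x)$.

By the law of total variance, the expected sum of $\sigma^2$ along $\pi^*$, from any starting node, is at most $1$.

\begin{lemma}\label{lem:design}
In the fine regime, \Design{} runs in polynomial time. Moreover, $d^*=d_1+d_2$ for some $d_1,d_2\ge0$ with
\[
\sum_xd_1(x)\sigma^2(x)\le\nu,\qquad
\sum_x\frac{d_2(x)}{\kappa_2(x)\nb_2(x)}=O\left(\frac{DA/\xi+SHDA+HD/\eps}{n}\right),
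\]
where $\nb_2$ refers to data set $2$.
\end{lemma}

\begin{proof}
By Bernstein's inequality and the Laplace tail bound, $|\tilde m-\nb P|<\gamma\nb P+E_\eps$ and $|\tilde n-\nb|<\gamma\nb+E_\eps$. Substituting these into the definition of $\underline P$ gives
\[
\underline P\le P\le\chi\underline P+5E_\eps/\nb .
\]

To find $q$, consider the function $\sum_{x,a}\ln q(x,a)+A\sum_x\ln q(x)$ over reachable nodes. Its coefficients sum to some $W\in[4,2DA]$. Start from the average of the occupancy measures that maximize the individual coordinates $q(x,a)$. Its value is within $W\ln(DA)$ of the maximum. Dynamic programming finds a $q'$ that violates \eqref{eq:design}, if there is one. Moving a fraction $1/(2W)$ of the way to $q'$ raises the function by at least $W\ln(1-\frac1{2W})+\ln2\ge0.1$. So \eqref{eq:design} holds after polynomially many such moves.

Run $\pi^*$ until it visits $U$. Independently declare each transition \emph{bad} with probability $(1-\chi\underline P/P)_+$. Let $d_1(x)$ and $d_2(x)$ be the probabilities of visiting $x$ with and without an earlier bad transition. By \eqref{eq:cover}, a bad transition occurs with probability at most
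\[
\sum_{x\notin U}d^*(x)\frac{5SE_\eps}{\nb(x)}=O\left(\frac{L^3SHDA(H+1/\eps)}n\right).
\]
This is at most $1/H=\nu$ for large $C_1$, because $\xi\le1/(SAH)$ in the fine regime. The Markov property at the first bad transition now gives the first bound.

Let $q'$ be the occupancy measure of $\pi^*$ under $\underline P$. Then $d_2(x)\le\chi^{H+1}q'(x)\le2q'(x)$. Since $P\ge\underline P$, we have $\nb_2(x,a)\ge nq(x,a)$. Therefore
\[
\frac1{\kappa_2(x,a)\nb_2(x,a)}\le\frac{100/\xi+420SH}{n\,q(x,a)}+\frac{80H}{\eps n\,q(x)} .
\]
The second bound follows from \eqref{eq:design}.
\end{proof}

Outside the fine regime we take $d_1=d^*$ and $d_2=0$. Both bounds then hold, since $\nu=1$.

\subsection{Optimality Gap}

\begin{lemma}\label{lem:plan}
Let $\Delta=V^*-\hat V$. At every node, $\Delta(x)\in[0,1]$ and
\begin{align}
V^*(x)-Q^*(x,\hat\pi(x))&\le\Delta(x)-\chi^{-1}P\Delta(x,\hat\pi(x)),\label{eq:p1}\\
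\Delta(x)&\le\chi P\Delta(x,\pi^*(x))+\min_k\left\{3\kappa_k(x)\sigma^2(x)+\frac{7L}{\kappa_k(x)\nb_k(x)}\right\}+\frac1n .\label{eq:p2}
\end{align}
\end{lemma}

\begin{proof}
We use backward induction. Since $\Delta\ge0$ at the next step, the minimum with $1$ in the scores has no effect. Fix a label $(a,k)$, and write $\kappa$ and $\nb$ for $\kappa_k(x,a)$ and $\nb_k(x,a)$. For a record, let $\zeta=r/H+V^*(x')-Q^*(x,a)$, which has mean zero. Let $u=Q^*(x,a)-z$. The score is $G-3L$, where
\[
G=\sum\ln\bigl(1+\kappa(\zeta+u-\Delta(x'))\bigr).
\]
A ring requires $G>2L$, and silence requires $G<4L$.

Let $G_0=\sum\ln(1+\kappa\zeta)$. Episodes are independent, and each gives at most one record at $(x,a)$. So $\E e^{G_0}=1$. Using $1/(1+y)\le1-y+2y^2$ for $|y|\le1/2$, we also get $\E e^{-G_0}\le\exp(2\kappa^2\nb\sigma^2)$. Hence
\[
-L-2\kappa^2\nb\sigma^2\le G_0\le L .
\]
If $u\le0$, then $G\le G_0\le L$, and this label does not ring. This shows $\Delta(x)\ge0$.

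Now let $u\ge0$. The numbers $\zeta$, $\zeta+u$ and $\zeta+u-\Delta(x')$ lie in $[-1,1]$. On this interval, the derivative of $y\mapsto\ln(1+\kappa y)$ lies between $(1-\gamma)\kappa$ and $(1+\gamma)\kappa$. Lemma~\ref{lem:conc}, applied to $\Delta$ and to the constant $1$, gives
\begin{align*}
G&\le2L+\kappa\nb(1+\gamma)^2\bigl(u-\chi^{-1}P\Delta\bigr),\\
G&\ge-2L-2\kappa^2\nb\sigma^2+\kappa\nb(1-\gamma)^2\bigl(u-\chi P\Delta\bigr).
\end{align*}
By the first inequality, a ring implies $u\ge\chi^{-1}P\Delta$, which is \eqref{eq:p1}. If the alarm never rings, then \eqref{eq:p1} follows from $\hat V(x)=0$ and $Q^*\ge P\Delta$.

By the second inequality, the alarm cannot be silent once $u\ge\chi P\Delta+3\kappa\sigma^2+7L/(\kappa\nb)$. Taking $a=\pi^*(x)$ gives \eqref{eq:p2}. If $u$ stays below this threshold even at $z=0$, then \eqref{eq:p2} follows from $\Delta(x)\le Q^*(x,\pi^*(x))$.
\end{proof}

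\subsection{Proof of Theorem~\ref{thm:pac}}

The left side of \eqref{eq:p1} is nonnegative, and its expected sum along $\hat\pi$ equals $(\rho^*-\rho^{\hat\pi})/H$. Multiply \eqref{eq:p1} at step $h$ by $\chi^{-h}\ge1/2$, take expectations under $\hat\pi$, and sum over $h$. The right side telescopes, so $(\rho^*-\rho^{\hat\pi})/H\le2\Delta(x_0)$.

Next unroll \eqref{eq:p2} along $\pi^*$ until it visits $U$, where we use $\Delta\le1$. Use data set $k$ on the part $d_k$ of $d^*$. This gives
\[
\frac{\rho^*-\rho^{\hat\pi}}H\le4\left(\frac\xi8+\frac{2H}n+\sum_{k}\sum_{x\notin U}d_k(x)\left(3\kappa_k(x)\sigma^2(x)+\frac{7L}{\kappa_k(x)\nb_k(x)}\right)\right).
\]
For each $k$, the variance terms sum to at most $3\xi/100$. This follows from Lemma~\ref{lem:design} for $k=1$, and from the law of total variance for $k=2$. We also have $1/\kappa_1=O(\nu/\xi+\bar SH+1/(\eps A))$. By \eqref{eq:cover} and Lemma~\ref{lem:design}, the terms that involve $n$ sum to
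\[
O\left(\frac{L^3}n\left(\frac{\nu HDA}\xi+\bar SH^2DA+\frac{HD}\eps\right)\right),
\]
which is at most $\xi/20$ for large $C_1$. Hence $\rho^*-\rho^{\hat\pi}\le H\xi=\alpha$.

The data sets use at most $(j_*+3)n$ episodes. The calls to \Explore{} use $O(BD/\xi)$ episodes in total, and $B=\tilde O(H/\eps+AH^2)$. Since $D\le2SH$ and $\xi=\alpha/H$, the number of episodes before the agent commits is
\[
\tilde O\left(\frac{\nu SAH^4}{\alpha^2}+\frac{\bar SSAH^4}\alpha+\frac{SH^3}{\alpha\eps}\right).
\]
With $\bar S=\nu=1$, this is the first bound of the theorem. In the fine regime, $\nu=1/H$, $\bar S=S$ and $\alpha\le1/(SH)$. The first two terms are then at most $SAH^3/\alpha^2$, which gives the second bound, and the second bound implies the first. Every procedure takes polynomially many arithmetic and sampling operations. \qed

\end{document}
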